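\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\xhdr}[1]{\vspace{3pt}\noindent{\bf #1.}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\us}{u^{\mathsf{s}}}
\newcommand{\uns}{u^{\mathsf{ns}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Optimal Robustness of Randomized Dynamic Threshold Policies\\ to Strategic Reward Signaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A searcher inspects independent non-negative rewards, whose distributions and order she knows, and may accept one. Each reward may belong to a player who discloses information selectively in order to be chosen. Following Tang, Xu, Zhang and Zhu, call a policy $\alpha$-robust if it earns an $\alpha$ fraction of the prophet value against such players, and half of that value when rewards are fully observed. They proved that a static threshold is $\frac{1-1/e}{2}\approx 0.316$-robust, and asked how much better threshold policies can do.

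We determine the optimal guarantee when thresholds may depend on the player, on public randomness and on earlier reports. We show that:
(1) every instance has such a policy that is $\alpha^*$-robust against all best responses, for an explicit constant $\alpha^*\approx 0.4298$, and this fails for every larger constant;
(2) without any dependence on earlier reports, $\frac{\ln 2}{1+\ln 2}\approx 0.409$-robustness is still achievable; and
(3) deterministic threshold policies cannot guarantee more than $3/8$, and a single deterministic threshold, however chosen, cannot guarantee more than $\frac{1-1/e}{2}$.
\end{abstract}

\section{Introduction}

The prophet inequality \cite{KS78} compares two observers of independent non-negative rewards. A searcher sees them one at a time and must accept or discard each on the spot, while a prophet takes the largest. The searcher can always secure half of the prophet's expectation, and one fixed threshold is enough \cite{SC84,KW12}.

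In hiring or investment, however, the searcher learns about a candidate from the candidate himself. Tang, Xu, Zhang and Zhu \cite{TXZZ24} model this through Bayesian persuasion \cite{KG11}: each reward has an owner, who designs a signal to maximize his chance of being accepted. Facing a threshold, he dilutes his good outcomes with bad ones until their average just meets it. They call a policy \emph{$\alpha$-robust} if it is an $\alpha$-approximation against such players and keeps the factor $1/2$ when rewards are fully observed. Their main theorem says that the threshold equal to half the prophet value is $\frac{1-1/e}{2}$-robust for arbitrary distributions.

They show that this is optimal within a standard interval of thresholds, and they point to dynamic thresholds as a promising direction. They leave open whether a threshold outside that interval does better, and whether any static or dynamic threshold policy is $1/2$-robust.

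\xhdr{Our Results} We find the best robustness of dynamic threshold policies. Such a policy knows the distributions and the arrival order. It may let each threshold depend on a public random seed and on the earlier reports, that is, on the posterior means of the earlier rewards. Define
\begin{equation}\label{eq:omega}
\omega\triangleq\int_0^1\frac{z^{z/(1-z)}-z}{1-2z}\,dz\approx 0.7193,
\qquad
\alpha^*\triangleq\frac{1+\omega}{4}\approx 0.4298 .
\end{equation}
Our main result is that every instance has a threshold policy that is $\alpha^*$-robust, whichever best responses the players choose (Theorem~\ref{thm:main}). One toss of a biased coin is all the randomness it needs. No larger constant has this property (Proposition~\ref{prop:tight}).

Most of the improvement does not need adaptivity. A lottery over two fixed lists of player-specific thresholds is already $\frac{\ln2}{1+\ln2}\approx0.409$-robust (Theorem~\ref{thm:warm}).

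Enlarging the class of policies is unavoidable. No deterministic static threshold guarantees more than $\frac{1-1/e}{2}$, and no deterministic threshold policy guarantees more than $3/8$. Moreover, no threshold policy guarantees $1/2$-robustness, even if indifferent players favor the searcher (Proposition~\ref{prop:det}). Both questions above therefore have negative answers.

\xhdr{Additional Related Work} Taken alone, the strategic setting closely parallels posted pricing for value-maximizing buyers. Deng, Mirrokni and Zhang \cite{DMZ22} obtain the ratio $1/2$ there with personalized prices, and $\frac{1-1/e}{2}$ with an anonymous price. Jiang and Skoulakis \cite{JS26} raise the latter to $1/e\approx0.368$. They reduce the problem to anonymous pricing for regular buyers, where the ratio is $1/e$ against the ex ante relaxation \cite{AHNPY19} and about $1/2.62$ against the optimal auction \cite{JLQTX19}. These revenue guarantees do not require the same prices to earn half of the prophet value under full observation, which is the source of the difficulty here. Persuasion by one sender who controls all rewards is studied in \cite{HHS20}. Random thresholds for the classic problem appear in \cite{RWW20,Z26}.

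We borrow several ideas. The pooling description of best responses is from \cite{TXZZ24}. The split of a payoff into threshold and surplus is that of \cite{SC84,KW12}. Our hard instances perturb the classic pair of a sure reward and a long shot \cite{HK81}, and inequality \eqref{eq:lorentz} is a dual form of Lorentz's rearrangement inequality \cite{L53}.

\section{Preliminary}\label{sec:prelim}

\xhdr{Classic prophet inequality} An \emph{instance} consists of independent rewards $X_1,\dots,X_N\ge0$ with finite means, arriving in this order. The searcher knows the distributions and the order. The prophet value is $\OPT\triangleq\E[\max_iX_i]$, which we assume is positive.

\xhdr{Prophet inequality with strategic reward signaling} Player $i$ commits to a signaling scheme, which is a random map from $X_i$ to signals. The searcher sees the scheme and the signal. We call her posterior mean of $X_i$ the \emph{report} of player $i$. In the non-strategic setting the report is $X_i$ itself.

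\begin{definition}[Threshold Policy]
A threshold policy draws a public random seed. It gives player $i$ a threshold $T_i\in[0,\infty]$ that is a function of the seed and the earlier reports, and it accepts the first player whose report is at least his threshold. It is \emph{non-adaptive} if the thresholds depend only on the seed, \emph{deterministic} if they do not depend on the seed, and \emph{static} if they all equal one constant.
\end{definition}

\xhdr{Game Timeline} The searcher announces her policy and draws the seed. When player $i$ is reached, he knows $T_i$ and picks a \emph{best response}, a scheme that maximizes his probability of acceptance. One always exists: it pools the largest top quantile of $X_i$ whose mean is at least $T_i$ \cite[Proposition 3.1 and Appendix A]{TXZZ24}. We write $\uns$ for the expected accepted reward in the non-strategic setting. We write $\us$ for its infimum over best responses in the strategic setting.

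\begin{definition}[Robustness \cite{TXZZ24}]
A policy is $\alpha$-robust on an instance if $\us\ge\alpha\,\OPT$ and $\uns\ge\OPT/2$.
\end{definition}

\begin{remark}
All best responses to a threshold have the same acceptance probability and the same expected accepted reward. The choice among them therefore matters only for adaptive policies. As in \cite{TXZZ24}, the searcher acts on posterior means. If she could commit to punishing the scheme itself, she could simply demand full disclosure.
\end{remark}

\section{Warm-up: Achieving $\frac{\ln2}{1+\ln2}$-robustness without Adaptivity}\label{sec:warm}

\begin{theorem}\label{thm:warm}
Every instance has a $\frac{\ln2}{1+\ln2}$-robust policy that is a lottery over two deterministic non-adaptive threshold policies.
\end{theorem}

We use two lemmas, which also serve the main theorem and are proved in Appendix~\ref{apx:warm}. For a player with reward $X$, let $q(T)$ be his largest probability of acceptance at threshold $T$.

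\begin{lemma}[Best Responses]\label{lem:br}
Let $d>0$, $p=\Pr[X>d]>0$, $m=\E[X\mid X>d]$ and $0<T\le m$.
\begin{enumerate}
\item[(a)] Under any best response to $T$, the player is almost surely accepted when $X>d$. Hence rejected reports are at most $d$, and $r\triangleq\E[X\one\{\text{accepted}\}]\ge\max\{pm,\,Tq(T)\}$.
\item[(b)] $q(m)=p$.
\item[(c)] If $0<T'<T$, then $q(T')\ge\min\{1,\ q(T)+pm(1/T'-1/T)\}$.
\end{enumerate}
\end{lemma}

The second lemma merges the two requirements of robustness into one. For $\alpha\in(0,\frac12)$ and $\theta\ge0$, put
\begin{equation}\label{eq:d}
\eta\triangleq\frac{2-4\alpha}{\theta+2-2\alpha}\in(0,1),\qquad d\triangleq1-\eta,
\qquad\text{so that}\qquad (1+\theta)d=\Big(\alpha+\frac\theta2\Big)(1+d).
\end{equation}
Call an instance \emph{$\theta$-normalized} if $\E[(\max_iX_i-d)^+]=1$ and $0<\Pr[X_i>d]<1$ for all $i$.

\begin{lemma}[Reduction to One Objective]\label{lem:reduce}
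Fix $\alpha\in(0,\frac12)$. Suppose that for every $\theta\ge0$, every $\theta$-normalized instance has a threshold policy with $\us+\theta\uns>(1+\theta)d$. Then every instance has an $\alpha$-robust lottery over two deterministic threshold policies. If the assumed policies are non-adaptive, so is the lottery.
\end{lemma}

\xhdr{Notation} For a $\theta$-normalized instance, let $M_i=\max_{j>i}X_j$ with $M_N=0$, and define
\begin{gather*}
p_i=\Pr[X_i>d],\qquad m_i=\E[X_i\mid X_i>d],\qquad \Pi_i=\prod_{j>i}(1-p_j),\qquad \Pi=\Pi_0>0,\\
t_i=1-\E[(M_i-d)^+],\qquad b_i=t_i-t_{i-1},\qquad \mu_i=b_i+dp_i .
\end{gather*}
We have $\Pi_i\,\E[(X_i-d)^+]\le b_i\le\E[(X_i-d)^+]$. Thus $0=t_0<t_1<\dots<t_N=1$ and $\mu_i\le p_im_i$. We think of $t_i$ as the time at which player $i$ arrives. Our thresholds are built from the schedule
\[
\tau_0(t,z)\triangleq1-t+t/z,\qquad t\in[0,1],\ z\in(0,1],
\]
evaluated at a uniform random $z$. To see why, note that rejecting a true reward $x$ at time $t$ costs about $x-(1-t)$. A uniform $z$ makes the expected cost the same, namely $t$, for every $x\ge1$. Meanwhile the threshold is often high, which limits dilution.

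\begin{proof}[Proof of Theorem~\ref{thm:warm}]
We apply Lemma~\ref{lem:reduce} with $\alpha=\frac{\ln2}{1+\ln2}$. Draw independent uniform $Z_1,\dots,Z_N$, and set
\[
f_i=d+\eta\Pi_i\in(d,1],\qquad L_i=f_i+\tau_0(t_i,Z_i)-1,\qquad T_i=\min\{m_i,L_i\}>d .
\]
Let $W(t)=(1+t)\ln\frac2{1+t}$. It takes values in $[0,1]$, and $-W'(t)=1-\frac{W(t)}{1+t}$ is positive and strictly increasing. Let $\uns_i$ and $\us_i$ be the payoffs of the policy started at player $i+1$. We show by backward induction that
\[
\uns_i\ge x_i\triangleq f_i-t_i,\qquad \us_i\ge y_i\triangleq d+\Pi_i\,(W(t_i)-d),
\]
with the second inequality strict for $i<N$. For $i=N$ all four quantities are zero.

\emph{Non-strategic step.} Since $L_i=x_i+t_i/Z_i$, every $x$ satisfies $(x-x_i)\Pr[T_i>x]\le t_i$. Hence $(x-x_i)\Pr[T_i\le x]\ge x-f_i$. Rewards of at most $d$ are rejected, so
\[
\uns_{i-1}\ge x_i+\E[(X_i-f_i)\one\{X_i>d\}]\ge x_i+b_i-\eta\Pi_ip_i=x_{i-1}.
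\]

\emph{Strategic step.} Fix $Z_i$, and let $q$ and $r$ be as in Lemma~\ref{lem:br}. Note that $0\le y_i\le f_i\le L_i$. If $L_i\ge m_i$, then $r-qy_i\ge\mu_i-p_iy_i$. Otherwise $r-qy_i\ge r(1-y_i/L_i)\ge\mu_i(1-y_i/L_i)$. In both cases
\[
r-qy_i\ge p_i(d-y_i)+b_i(1-y_i/L_i).
\]
Write $\tau_0=\tau_0(t_i,Z_i)$. Then $L_i\le\tau_0$ and $L_i-y_i=\tau_0-1+\Pi_i(1-W(t_i))\ge\Pi_i(\tau_0-W(t_i))$. Also $\E[1/\tau_0]\le1/(1+t_i)$, because $1/\tau_0$ is concave in $z$. Therefore
\[
b_i\,\E[1-y_i/L_i]\ge-\Pi_ib_iW'(t_i)>\Pi_{i-1}\big(W(t_{i-1})-W(t_i)\big).
\]
Since $y_i+p_i(d-y_i)=d+\Pi_{i-1}(W(t_i)-d)$, we get $\us_{i-1}\ge y_i+\E[r-qy_i]>y_{i-1}$.

At $i=0$ this gives $\us+\theta\uns>(1+\theta)d+\Pi\big((1+\theta)\eta-1+\ln2\big)$. The last term is non-negative, since $(1+\theta)\eta\ge\frac{1-2\alpha}{1-\alpha}=1-\ln2$.
\end{proof}

\section{Achieving $\alpha^*$-robustness for Arbitrary Distributions}\label{sec:main}

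\begin{theorem}\label{thm:main}
Every instance has an $\alpha^*$-robust policy that is a lottery over two deterministic, possibly adaptive, threshold policies. Here $\alpha^*\approx0.4298$ is defined in \eqref{eq:omega}.
\end{theorem}

\begin{proposition}[Tightness of Theorem~\ref{thm:main}]\label{prop:tight}
For every $\alpha>\alpha^*$ there is an instance on which no threshold policy is $\alpha$-robust.
\end{proposition}

\begin{remark}
Against adaptive policies, Proposition~\ref{prop:tight} uses the best response in which a rejected player reveals his reward. Against non-adaptive policies it holds for every best response. Theorem~\ref{thm:main} holds for every best response.
\end{remark}

We prove Proposition~\ref{prop:tight} in Appendix~\ref{apx:main}. For the theorem we change the warm-up in three ways. All players share one random number, which helps in the strategic setting. The policy switches to a fixed threshold after rejecting a good report, which protects the non-strategic payoff. Finally, the schedule is raised slightly when the instance makes this cheap.

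\subsection{Proof of Theorem~\ref{thm:main}}

Let $\alpha=\alpha^*$ and $\delta\triangleq1-\omega$. Fix $\theta\ge0$ and a $\theta$-normalized instance. By \eqref{eq:d},
\begin{equation}\label{eq:eta}
\eta=\frac{\delta}{\theta+1+\delta/2},\qquad (1+\theta)\eta=\delta-\frac{\eta\delta}2 .
\end{equation}
Let $c$ be the piecewise linear function on $[0,1]$ through the points
\[
(0,0),\quad(0.1,\,0.1),\quad(0.2,\,0.148),\quad(0.4,\,0.188),\quad(0.6,\,0.204),\quad(1,\,0.204).
\]
It is non-decreasing and $c(t)\le t$. For $\kappa\ge0$ define $\tau_\kappa(t,z)=\tau_0(t,z)+\kappa c(t)/z$. This is at least $1$, non-decreasing in $t$ and non-increasing in $z$. Suppressing $z$, put
\[
S_\kappa(t)=\exp\Big(-\int_0^t\frac{ds}{\tau_\kappa(s)}\Big),\qquad
R_\kappa(t)=\int_t^1S_\kappa(s)\,ds,\qquad
g_\kappa(t)=\int_0^tS_\kappa(s)\Big(1-\frac1{\tau_\kappa(s)}\Big)ds .
\]
Direct integration shows that $R_0(0)$ is the integrand in \eqref{eq:omega}. Differentiation in $t$ shows that
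\begin{equation}\label{eq:SR}
S_\kappa(t)-R_\kappa(t)=1-R_\kappa(0)+g_\kappa(t)\ge0 .
\end{equation}
The following estimates do not involve the instance. They are proved in Appendix~\ref{apx:main}.

\begin{lemma}[Estimates for the Schedule]\label{lem:calc}
We have $0<\delta<0.286$. For $\kappa\ge0$, with expectations over a uniform $z$:
\begin{enumerate}
\item[(a)] $\E[R_\kappa(0)]\ge\omega+G_\kappa$, where $G_\kappa\triangleq\frac{0.0416\,\kappa}{1+\kappa/3}$.
\item[(b)] For all $t\in(0,1]$ and $y>0$,
\[
\E\Big[g_\kappa(t)+R_\kappa(t)\min\Big\{\frac y{\tau_\kappa(t)},\,1-\frac1{\tau_0(t)}\Big\}\Big]\ge\frac y{1+y}\cdot\frac{c(t)}{1+\kappa}.
\]
\end{enumerate}
\end{lemma}

\xhdr{The policy $\mathcal P_\kappa$} Draw one uniform $Z\in(0,1]$, and let
\[
\lambda_i=\frac{b_i}{b_i+p_i},\qquad L_i=(1-\lambda_i)\,\tau_0(t_i,Z)+\lambda_i\,\tau_\kappa(t_i,Z)\ge1 .
\]
Use $T_i=\min\{m_i,L_i\}$ as long as no report above $d$ has been rejected. After such a rejection, use the threshold $1$ for all remaining players. For the analysis, define
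\[
w_i=p_i\prod_{j<i}(1-p_j),\qquad K=\sum_iw_i\lambda_ic(t_i).
\]
Note that $\sum_iw_i=1-\Pi$ and $1-\eta(1-\Pi)=d+\eta\Pi$.

\begin{lemma}[Non-strategic Payoff]\label{lem:ns}
The policy $\mathcal P_\kappa$ has $\uns\ge d+\eta\Pi-\kappa K$.
\end{lemma}

\begin{proof}
With probability $w_i$, player $i$ is the first whose reward exceeds $d$. Condition on this event and on $X_i=x$. All thresholds exceed $d$, so player $i$ is reached, and no switch has occurred. Write
\[
V=1-t_i,\qquad \zeta=t_i+\kappa\lambda_ic(t_i),\qquad x'=\max\{x,1\},\qquad Y=\E[(M_i-1)^+]\le1 .
\]
The conditional mean $\Gamma$ of $(\max_jX_j-d)^+$ satisfies $\Gamma\le x-d+V$ and $\Gamma\le x'-d+Y$.

If player $i$ is accepted, the payoff is $x\ge\Gamma-\eta+t_i$. If he is rejected, the threshold becomes $1$. With $\rho=\Pr[M_i<1]$, the expected payoff is then at least
\[
(1-\rho)+\rho\sum_{j>i}\E[(X_j-1)^+]\ \ge\ Y\ \ge\ \Gamma+d-x'=\Gamma-\eta+t_i-(x'-V).
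\]
Since $T_i\le V+\zeta/Z$, rejection has probability at most $\zeta/(x'-V)$. (For $x<1$ this bound is at least $1$.) So the conditional payoff is at least $\Gamma-\eta+t_i-\zeta=\Gamma-\eta-\kappa\lambda_ic(t_i)$. Averaging over $i$ and $x$, and using $\E[(\max_jX_j-d)^+]=1$, gives $\uns\ge1-\eta(1-\Pi)-\kappa K$.
\end{proof}

\begin{lemma}[Strategic Payoff]\label{lem:s}
The policy $\mathcal P_\kappa$ has
\[
\us\ge d+\eta\Pi+\min\Big\{0,\ \frac K{1+\kappa}-\Pi(\delta-G_\kappa)\Big\}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:br}(a) the switch almost surely never occurs. Fix $Z=z$. Let $q_i$ and $r_i$ be the quantities of Lemma~\ref{lem:br} for player $i$ at threshold $T_i$, and define
\[
h_i=(\mu_i/L_i-p_i)^+\in[0,b_i],\qquad \chi_i=\frac{1-q_i}{(1-p_i)e^{-h_i}} .
\]

\emph{Step 1: one player.} We claim that
\begin{equation}\label{eq:one}
r_i-q_i+\eta p_i\ge b_i-h_i,\qquad\text{and that $\chi_i\in[0,1]$ is non-increasing in $z$.}
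\end{equation}
If $L_i\ge m_i$, then $q_i=p_i$, $r_i\ge\mu_i$ and $h_i=0$. So the inequality holds and $\chi_i=1$. If $L_i<m_i$, then $r_i-q_i\ge r_i(1-1/L_i)\ge\mu_i-\mu_i/L_i$, and the inequality follows from $\mu_i+\eta p_i=b_i+p_i$.

Now lower $L_i$ within $(0,m_i]$, and let $\Delta\ge0$ be the resulting increase of $h_i$. By Lemma~\ref{lem:br}(c) and $\mu_i\le p_im_i$, the rejection probability falls to at most $(1-q_i-\Delta)^+\le(1-q_i)e^{-\Delta}$. Thus $\chi_i$ does not increase. Since $L_i$ is non-increasing in $z$, this proves \eqref{eq:one}.

\emph{Step 2: an idealized search.} Let $\phi(h)=\int_0^1e^{-hs}ds\le1$. Define $v_N=0$ and
\begin{equation}\label{eq:v}
v_{i-1}=b_i\phi(h_i)+e^{-h_i}\big(p_i+(1-p_i)v_i\big).
\end{equation}
Then $v_0$ is non-increasing in each $h_i$, and hence in $z$. Put $\hat Q_i=\prod_{j\le i}(1-p_j)e^{-h_j}$. Subtracting $1$ from \eqref{eq:v} and unrolling gives
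\[
v_0-1=\sum_i\hat Q_{i-1}(b_i-h_i)\phi(h_i)-\hat Q_N .
\]
Let $Q_i=\prod_{j\le i}(1-q_j)$ and $\chi=\prod_{j\le N}\chi_j$. Then $\chi\hat Q_i\le Q_i\le\hat Q_i$ and $Q_N=\chi\hat Q_N$. In particular $Q_{i-1}p_i\le w_i$. The payoff given $z$ is $U(z)=\sum_iQ_{i-1}r_i$, and $\sum_iQ_{i-1}q_i+Q_N=1$. So by \eqref{eq:one},
\[
U(z)-1\ge-\eta(1-\Pi)+\sum_iQ_{i-1}(b_i-h_i)-Q_N\ge-\eta(1-\Pi)+\chi\,(v_0-1).
\]
Both $\chi$ and $v_0$ are bounded and non-increasing in $z$. Chebyshev's association inequality gives $\E[\chi(v_0-1)]\ge\E[\chi]\,\E[v_0-1]$. As $\E[\chi]\in[0,1]$,
\begin{equation}\label{eq:ideal}
\us\ge d+\eta\Pi+\min\{0,\ \E[v_0-1]\}.
\end{equation}

\emph{Step 3: comparison with the schedule.} Fix $z$ again, and write $S,R$ for $S_\kappa,R_\kappa$. Convexity of $1/x$ gives $\mu_i/L_i\le(b_i+p_i)/L_i\le b_i/\tau_\kappa(t_i)+p_i/\tau_0(t_i)$. Hence
\[
h_i\le\frac{b_i}{\tau_\kappa(t_i)}-p_i\xi_i,\qquad\text{where}\quad
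\xi_i=\min\Big\{\frac{b_i/p_i}{\tau_\kappa(t_i)},\,1-\frac1{\tau_0(t_i)}\Big\}\ge0 .
\]
Because $\tau_\kappa$ is non-decreasing in $t$, it follows that
\[
b_i\phi(h_i)\ge\int_0^{b_i}e^{-s/\tau_\kappa(t_i)}ds\ge\frac{R(t_{i-1})-R(t_i)}{S(t_{i-1})},
\qquad e^{-h_i}\ge(1+p_i\xi_i)\frac{S(t_i)}{S(t_{i-1})}.
\]
Let $D_i=S(t_i)v_i-R(t_i)$, so that $D_N=0$. Substituting into \eqref{eq:v},
\[
D_{i-1}\ge(1+p_i\xi_i)\Big[R(t_i)+p_i\big(S(t_i)-R(t_i)\big)+(1-p_i)D_i\Big]-R(t_i).
\]
By \eqref{eq:SR} and backward induction, every $D_i$ is non-negative and
\[
D_{i-1}\ge p_i\big(S(t_i)-R(t_i)+\xi_iR(t_i)\big)+(1-p_i)D_i .
\]
Unroll this, and use $v_0=R(0)+D_0$ and \eqref{eq:SR}:
\[
v_0-1\ge-\Pi\,(1-R(0))+\sum_iw_i\big(g_\kappa(t_i)+\xi_iR(t_i)\big).
\]
Apply Lemma~\ref{lem:calc} with $y=b_i/p_i$, for which $\frac y{1+y}=\lambda_i$. We get $\E[v_0-1]\ge-\Pi(\delta-G_\kappa)+K/(1+\kappa)$, and \eqref{eq:ideal} completes the proof.
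\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:ns} and~\ref{lem:s} and \eqref{eq:eta}, the policy $\mathcal P_\kappa$ has $\us+\theta\uns-(1+\theta)d\ge\min\{A,B\}$, where
\[
A=\Pi\Big(\delta-\frac{\eta\delta}2\Big)-\theta\kappa K,\qquad
B=\Pi\Big(G_\kappa-\frac{\eta\delta}2\Big)+\Big(\frac1{1+\kappa}-\theta\kappa\Big)K .
\]
By Lemma~\ref{lem:reduce} it suffices to find $\kappa$ with $A>0$ and $B>0$. Recall that $\eta<1$ and $\Pi>0$.

If $K\ge\Pi\delta/2$, take $\kappa=0$. Then $A>0$ and $B=K-\Pi\eta\delta/2>0$.

If $K<\Pi\delta/2$, take $\kappa=0.99/(\theta+0.81)$. Then
\[
\theta\kappa(1+\kappa)=(0.99-0.81\kappa)(1+\kappa)=1-(0.1-0.9\kappa)^2\le1 .
\]
So $A>\Pi\delta/2-K>0$, and the coefficient of $K$ in $B$ is non-negative. Finally, $\delta<0.286$ gives
\[
\frac{\eta\delta}2=\frac{\delta^2}{2\theta+2+\delta}\le\frac{0.040898}{\theta+1.143}<\frac{0.041184}{\theta+1.14}=G_\kappa .
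\]
Hence $B>0$.
\end{proof}

\section{Further Limits on Threshold Policies}\label{sec:det}

Our guarantees use thresholds that vary across players and are random. The next result, proved in Appendix~\ref{apx:det}, shows what is lost without these features. It also shows that the failure of $1/2$-robustness does not depend on how indifferent players behave.

\begin{proposition}\label{prop:det}
In each of the following cases there is an instance on which no policy of the stated kind is $\alpha$-robust, even if the searcher selects the players' best responses:
\begin{enumerate}
\item[(a)] static threshold policies, for $\alpha>\frac{1-1/e}2$;
\item[(b)] deterministic threshold policies, for $\alpha>\frac38$;
\item[(c)] all threshold policies, for $\alpha>\frac{31}{64}$.
\end{enumerate}
\end{proposition}

Part (a) extends the tightness result of \cite{TXZZ24} from an interval of thresholds to all of them. The idea is to add a rare reward just above a sure one. The non-strategic requirement then forces the searcher to accept that reward, which pins her threshold down.

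\section{Conclusion and Future Directions}

Randomized dynamic thresholds raise the robustness guarantee from $\frac{1-1/e}2$ to $\alpha^*\approx0.4298$, which is optimal for them under worst-case best responses. Three questions remain. For non-adaptive policies the optimum lies in $[\frac{\ln2}{1+\ln2},\alpha^*]$, and we do not know whether adaptivity is needed to reach $\alpha^*$. For deterministic policies it lies in $[\frac{1-1/e}2,\frac38]$. Finally, our policies use the arrival order, unlike a static threshold, and it would be interesting to find the best guarantee when the order is unknown.

\appendix

\section{Missing Proofs in Section~\ref{sec:warm}}\label{apx:warm}

\begin{proof}[Proof of Lemma~\ref{lem:br}]
Allow events to depend on $X$ and on independent randomness. Call an event $A$ \emph{feasible} for $T$ if $\E[(X-T)\one_A]\ge0$. The acceptance event of any scheme is feasible. Conversely, a player who announces whether a feasible $A$ occurred is accepted on $A$. So $q(T)$ is the largest probability of a feasible event. Let $A$ be the acceptance event of a best response.

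(a) The event $\{X>d\}$ is feasible, so $\Pr[A]\ge p$. Suppose that $\{X>d\}\setminus A$ has positive probability. Then $\Pr[A]<1$, and $A\cap\{X\le d\}$ has at least the same probability as $\{X>d\}\setminus A$. Exchanging equal masses of these two sets keeps $\Pr[A]$ and makes the feasibility inequality strict. The event can then be enlarged, which contradicts optimality. The bounds on $r$ follow from $A\supseteq\{X>d\}$ and from feasibility.

(b) By (a), $A$ contains $\{X>d\}$, on which $X$ has mean exactly $m$. Any further mass has $X\le d<m$ and would violate feasibility.

(c) Enlarge $A$ to an event of probability $\min\{1,r/T'\}$. It is feasible for $T'$ because $X\ge0$. By (a), $r/T'=r/T+r(1/T'-1/T)\ge q(T)+pm(1/T'-1/T)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Fix an instance. Let $C\subseteq\mathbb R^2$ be the convex hull of the vectors $(\us-\alpha\OPT,\ \uns-\OPT/2)$ of deterministic threshold policies. For the last claim of the lemma, use only non-adaptive ones.

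Suppose that $C$ meets the closed non-negative quadrant. By Carath\'eodory's theorem, a common point lies in a possibly degenerate triangle spanned by three policies. Moving it in the direction $(1,1)$ to an edge of the triangle gives the desired lottery over two policies.

Otherwise we can separate the two convex sets. This gives $a,b\ge0$, not both zero, with $ax+by\le0$ for all $(x,y)\in C$. We derive a contradiction.

\emph{Case $a>0$.} Let $\theta=b/a$. Multiply all rewards by a constant so that $\E[(\max_iX_i-d)^+]=1$, which is possible by continuity. Then $\OPT\le1+d$. By \eqref{eq:d}, every policy under consideration has $\us+\theta\uns\le(1+\theta)d$. If some $X_i>d$ almost surely, then always accepting player $i$ violates this. If not, give the threshold $\infty$ to the players with $X_i\le d$ almost surely. The other players form a $\theta$-normalized instance, and the assumed policy violates the inequality for some value of its seed.

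\emph{Case $a=0$.} Now every static policy has $\uns\le T\triangleq\OPT/2$. Let $\rho=\Pr[\max_iX_i\le T]<1$. Accepting the first reward strictly above $T$ earns
\[
T(1-\rho)+\sum_i\Pr[X_j\le T\text{ for all }j<i]\cdot\E[(X_i-T)^+].
\]
Each probability in the sum is at least $\rho$, and it equals $1$ for the first $i$ with $\E[(X_i-T)^+]>0$. Also $\sum_i\E[(X_i-T)^+]\ge\OPT-T=T$. So this payoff exceeds $T$. By dominated convergence, so does the payoff of the static threshold $T+\varepsilon$ for small $\varepsilon>0$, a contradiction.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:main}}\label{apx:main}

\begin{proof}[Proof of Lemma~\ref{lem:calc}]
Write $a=t+(1-t)z$, so that $1/\tau_0=z/a$. This is non-decreasing and concave in $z$. Hence $S_0(t)$ and $R_0(t)$ are non-increasing and convex in $z$.

\emph{The bound on $\delta$.} Since $R_0(0)<1$, we have $\delta>0$. The midpoint rule underestimates the integral of a convex function. Evaluating the integrand of \eqref{eq:omega} at $z=\frac18,\frac38,\frac58,\frac78$ gives $\omega\ge(0.823+0.720+0.672+0.643)/4>0.714$.

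\emph{An averaging inequality.} At $z=2/3$ the functions $S_0$ and $R_0$ equal
\[
\hat S(t)=\frac4{(2+t)^2},\qquad \hat R(t)=\frac{4(1-t)}{3(2+t)} .
\]
Let $\sigma(z)\ge0$ be bounded, with $\sigma(z)/z$ non-increasing. Then $\E[(z-\frac23)\sigma]\le\frac32\sigma(\frac23)\,\E[(z-\frac23)z]=0$. So the $\sigma$-weighted mean of $z$ is at most $2/3$, and Jensen's inequality gives
\begin{equation}\label{eq:avg}
\E[S_0(t)\,\sigma]\ge\hat S(t)\,\E[\sigma],\qquad \E[R_0(t)\,\sigma]\ge\hat R(t)\,\E[\sigma].
\end{equation}

\emph{Two numerical facts.} Define, by continuity at the endpoints,
\begin{gather*}
J(t)=\E\Big[1-\frac1{\tau_0(t)}\Big]=t\,\E\Big[\frac{1-z}a\Big]=\frac{t\,(t-1-\ln t)}{(1-t)^2},\\
\psi(t)=\int_0^t\hat R(s)J'(s)\,ds=\hat R(t)J(t)+\int_0^t\hat S(s)J(s)\,ds,
\end{gather*}
and let $F(t)=\hat R(t)J(t)/t$ for $t>0$. The function $J$ is increasing and concave, with $J(0)=0$. So $\psi$ is increasing and concave, and $\psi\le\frac23J$. Both $\hat R$ and $J(t)/t$ are non-negative, decreasing and convex, and hence so is $F$. We claim that
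\begin{equation}\label{eq:num}
c\le\psi\ \text{ on }[0,1],\qquad \int_0^1c(t)F(t)\,dt>0.0416 .
\end{equation}
On an interval $I=[s,t]$, the inequalities of Chebyshev and Jensen give $\psi(t)-\psi(s)\ge(J(t)-J(s))\,\hat R(\frac{s+t}2)$. This yields the third column of the table below. Jensen's inequality also gives $\int_IcF\ge F(\bar t)\int_Ic$ for any $\bar t\le1$ that is at least the centroid $\int_Ix\,c(x)\,dx/\int_Ic$. The table lists such a $\bar t$.
\begin{center}
\begin{tabular}{c|ccc|ccc}
$I=[s,t]$ & $J(t)\approx$ & $\psi(t)\ge$ & $c(t)$ & $\int_Ic$ & $\bar t$ & $F(\bar t)\ge$\\\hline
$[0,\,0.1]$ & 0.173159 & 0.106 & 0.100 & 0.0050 & 0.067 & 1.220\\
$[0.1,\,0.2]$ & 0.252949 & 0.149 & 0.148 & 0.0124 & 0.154 & 0.749\\
$[0.2,\,0.4]$ & 0.351434 & 0.189 & 0.188 & 0.0336 & 0.304 & 0.411\\
$[0.4,\,0.6]$ & 0.415596 & 0.206 & 0.204 & 0.0392 & 0.502 & 0.204\\
$[0.6,\,1]$ & 0.5 & 0.206 & 0.204 & 0.0816 & 0.800 & 0.055
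\end{tabular}
\end{center}
Thus $c\le\psi$ at the breakpoints of $c$, and everywhere by concavity of $\psi$. The products of the fifth and seventh columns sum to $0.041682$. This proves \eqref{eq:num}.

\emph{Part (a).} Let $\Delta(t)=\frac1{\tau_0}-\frac1{\tau_\kappa}=\frac{\kappa cz}{a(a+\kappa c)}$, where $c=c(t)$. Since $e^x\ge1+x$,
\[
R_\kappa(0)-R_0(0)\ge\int_0^1S_0(s)\int_0^s\Delta(t)\,dt\,ds=\int_0^1R_0(t)\Delta(t)\,dt .
\]
As $\Delta/z$ is non-increasing in $z$, \eqref{eq:avg} gives $\E[R_0\Delta]\ge\hat R\,\E[\Delta]$. The identities
\[
\frac{\partial}{\partial z}\frac{z(1-z)}a=\frac{1-z}a-\frac z{a^2},\qquad
\frac{\partial}{\partial z}\frac{z^2}{a^2}=\frac{2tz}{a^3}
\]
show that $\E[z/a^2]=J/t$ and $\E[z/a^3]=1/(2t)$. Apply Jensen's inequality with the weight $z/a^2$, and then use $c\le\frac23J$:
\[
\E[\Delta]=\kappa c\,\E\Big[\frac{z/a^2}{1+\kappa c/a}\Big]\ge\frac{\kappa c\,J/t}{1+\kappa c/(2J)}\ge\frac\kappa{1+\kappa/3}\cdot\frac{cJ}t .
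\]
Multiply by $\hat R$, integrate over $t$, and use \eqref{eq:num}.

\emph{Part (b).} Let $\sigma=\min\{y,\tau_0-1\}/\tau_0$, where $\tau_0=\tau_0(t,z)$. Then $\sigma/z=\min\{y,\tau_0-1\}/a$ is non-increasing in $z$. For $x\ge1$ we have $\Pr[\tau_0>x]=t/(x-1+t)$. Therefore
\[
H(x)\triangleq\E\Big[\Big(1-\frac x{\tau_0}\Big)^+\Big]=\int_1^\infty\frac{t\,ds}{s^2(xs-1+t)}\le\frac{H(1)}x=\frac{J(t)}x,
\]
because $xs-1+t\ge x(s-1+t)$. Hence $\E[\sigma]=J(t)-H(1+y)\ge\frac y{1+y}J(t)$.

Since $c(t)\le t$, we have $\tau_0\le\tau_\kappa\le(1+\kappa)\tau_0$. So the minimum in (b) is at least $\sigma/(1+\kappa)$, while $R_\kappa\ge R_0$ and $g_\kappa\ge g_0$. Apply \eqref{eq:avg} to the weights $\sigma$ and $1-1/\tau_0(s,z)$. The left side of (b) is then at least
\[
\int_0^t\hat S(s)J(s)\,ds+\frac y{1+y}\cdot\frac{\hat R(t)J(t)}{1+\kappa}\ \ge\ \frac y{1+y}\cdot\frac{\psi(t)}{1+\kappa},
\]
and $\psi\ge c$ finishes the proof.
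\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Fix $n\ge2$. Write $x_i(v)=\tau_0(i/n,v)$, with $x_i(0)=\infty$, and define on $[0,1]^n$ the smooth function
\[
f(z_1,\dots,z_n)=\frac1n\sum_{i=1}^n\prod_{j<i}\Big(1-\frac1{n\,x_j(z_j)}\Big).
\]
Then $f(0)=1$, and each $\partial_if$ is non-positive and non-decreasing in the other coordinates. Let $\rho_i(v)=-\partial_if(v,\dots,v)\ge0$. Integrating along the path $v\mapsto z\wedge v\triangleq(\min\{z_j,v\})_j$ gives
\begin{equation}\label{eq:lorentz}
f(z)=1+\sum_i\int_0^{z_i}\partial_if(z\wedge v)\,dv\le1-\sum_i\int_0^{z_i}\rho_i(v)\,dv .
\end{equation}
Let $\omega_n=\int_0^1f(v,\dots,v)\,dv$. Integration by parts gives $\sum_i\int_0^1(1-v)\rho_i(v)\,dv=1-\omega_n$. For each $v>0$, Riemann sums show that $f(v,\dots,v)$ tends to the value of $R_0(0)$ at $z=v$ as $n\to\infty$. So $\omega_n\to\omega$ by bounded convergence.

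\emph{The instance.} Let $\varepsilon>0$ be small and $\nu_i(v)=nv\rho_i(v)/i$. Player $0$ comes first and has the sure reward $1$. Each player $i\in\{1,\dots,n\}$ has one of three outcomes:
\begin{itemize}
\item a jackpot of value $\varepsilon^{-2}$, with probability $\varepsilon^2/n$;
\item an ordinary reward $x_i(v)\ge1$, where $v\in(0,1]$ has the sub-probability density $\varepsilon\nu_i(v)$;
\item the reward $0$, with the remaining probability.
\end{itemize}
The densities are chosen so that
\begin{equation}\label{eq:nu}
\Big(x_i(v)-\frac{n-i}n\Big)\nu_i(v)=\rho_i(v),\qquad (x_i(v)-1)\,\nu_i(v)=(1-v)\rho_i(v).
\end{equation}
Below, the constants in $O(\cdot)$ depend only on $n$. For $i\ge1$ we have $\E[X_i]=\frac1n+O(\varepsilon)$ and $\Pr[X_i\ne0]=O(\varepsilon)$. To bound $\E[\max_iX_i-1]$ from below, count the outcomes with a jackpot, and those with one ordinary reward and no jackpot. By \eqref{eq:nu},
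\begin{equation}\label{eq:optlb}
\OPT\ge2+\varepsilon(1-\omega_n)-O(\varepsilon^2).
\end{equation}

\emph{An inequality for every policy.} Let each player use a best response that reveals his reward whenever he is rejected. This remains optimal, since it does not shrink the acceptance event. We claim that for every value of the seed,
\begin{equation}\label{eq:dual}
\us+(\uns-1)/\varepsilon\le1+O(\varepsilon).
\end{equation}
If player $0$ is accepted, then $\us=\uns=1$ and \eqref{eq:dual} holds. Otherwise, let $T_i$ be the threshold of player $i$ after players $1,\dots,i-1$ all report $0$. Define $z_i\in[0,1]$ by $x_i(z_i)=\max\{T_i,1\}$. In both settings, player $i$ is reached after any other history with probability $O(\varepsilon)$.

In the strategic setting, a player facing $T_i\le\varepsilon^{-2}$ can dilute his jackpot and be accepted with probability $\min\{1,1/(nT_i)\}$. So for any $T_i$ his acceptance probability is at least $1/(nx_i(z_i))-\varepsilon^2$. A player who is reached contributes at most $\E[X_i]$. Hence $\us\le f(z)+O(\varepsilon)$.

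In the non-strategic setting, $x_j(v)\ge T_j$ exactly when $v\le z_j$. So player $i$ is reached with probability at most $1-\varepsilon\sum_{j<i}\int_0^{z_j}\nu_j+O(\varepsilon^2)$. His jackpot contributes at most $1/n$ times this probability. His ordinary rewards contribute at most $\varepsilon\int_0^{z_i}x_i\nu_i+O(\varepsilon^2)$. Summing over $i$ and using \eqref{eq:nu},
\[
\uns\le1+\varepsilon\sum_i\int_0^{z_i}\rho_i(v)\,dv+O(\varepsilon^2).
\]
Now \eqref{eq:lorentz} yields \eqref{eq:dual}.

Averaging over the seed extends \eqref{eq:dual} to every threshold policy. If $\uns\ge\OPT/2$, then \eqref{eq:optlb} and \eqref{eq:dual} give $\us\le\frac{1+\omega_n}2+O(\varepsilon)$. Thus $\us/\OPT\le\frac{1+\omega_n}4+O(\varepsilon)$. This is below $\alpha$ if we take $n$ large and then $\varepsilon$ small.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:det}}\label{apx:det}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
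A \emph{jackpot of mass $a$} is the value $\varepsilon^{-3}$, taken with probability $a\varepsilon^3$. Facing a threshold $T\le\varepsilon^{-3}$, its strategic owner is accepted with probability at least $\min\{1,a/T\}$. In each instance below, player $1$ has the sure reward $1$, and unlisted outcomes are $0$. The bounds use only acceptance probabilities and means, so they hold for all best responses.

(a) Player $2$ has the value $1+\varepsilon$ with probability $\varepsilon$. He is followed by $n$ players, each with a jackpot of mass $1/n$. Then $\OPT\ge2+\varepsilon^2-O(\varepsilon^3)>2$ for small $\varepsilon$. A static threshold $T\le1$ has $\uns=1$, and one with $T>1+\varepsilon$ has $\uns\le1$. So robustness forces $T\in(1,1+\varepsilon]$. In that case
\[
\us\le\varepsilon(1+\varepsilon)+\frac1n\sum_{k=0}^{n-1}\Big(1-\frac1{n(1+\varepsilon)}\Big)^k .
\]
The right side tends to $1-1/e$ as $\varepsilon\to0$ and then $n\to\infty$.

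(b) Player $2$ has the value $1+\varepsilon$ with probability $\varepsilon$, and also a jackpot of mass $1/2$. Player $3$ has a jackpot of mass $1/2$. Again $\OPT>2$, and $\uns\le1$ unless $T_1>1$ and $T_2\le1+\varepsilon$. In that case
\[
\us\le\frac12+\varepsilon(1+\varepsilon)+\frac12\Big(1-\frac1{2(1+\varepsilon)}\Big),
\]
which tends to $3/4$ as $\varepsilon\to0$.

(c) In the instance of (b), replace the value $1+\varepsilon$ by $2$. Then $\OPT\ge2+\varepsilon-O(\varepsilon^3)$. The seed determines $T_1$ and $T_2$, since player $1$ always reports $1$. For every seed, both payoffs are at most $1+2\varepsilon$. Let $E$ be the set of seeds with $T_1>1$ and $T_2\le2$. Outside $E$ we have $\uns\le1$, so $\uns\ge\OPT/2$ forces $\Pr[E]\ge\frac14-O(\varepsilon^2)$. On $E$, the strategic player $2$ is accepted with probability at least $\frac14$, so $\us\le\frac78+2\varepsilon$. Overall $\us\le\frac{31}{32}+O(\varepsilon)$, and we let $\varepsilon\to0$.
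\end{proof}

\end{document}
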